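# The Objective Estimate in a Nonlinear Lagrange Algorithm for Constrained Minimax Problems: A Rate Barrier, Attracting Cycles, and a Convergent Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimate $z$ of the optimal value in the nonlinear Lagrange algorithm underlying the SAA (sample average approximation) method of Wang, He, and Wu. The subproblem is taken without its outer logarithm, which does not change the iterates when the logarithm is defined. It is shown that $z$ acts as momentum. At a nondegenerate solution satisfying strict complementarity and second-order sufficiency, the local convergence factor tends to $\sqrt{a/(1+a)}$ as the penalty parameter $t$ tends to zero, where $a=\|v^*\|_1+\|y^*\|^2$ measures the constraint multipliers. If the problem is also convex, no $t$ gives a factor below $\sqrt a/(\sqrt a+\sqrt3)$, and this bound is sharp. On smooth convex problems with strongly convex objective functions and a Slater condition, the algorithm converges globally for all large $t$. However, on two such problems in the plane it has an attracting cycle for all small $t$, and the cycle survives sampling of the objective. In this class, with inequality constraints only, convergence for every $t$ is guaranteed exactly when there is no constraint, or one objective function and one constraint. Finally, a corrected update is given that converges globally on the whole class for every $t$ and has local factor $O(t)$ under the local assumptions above.

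## 1. Introduction

Minimax problems with expectation constraints combine a nonsmooth objective with data that can only be sampled. This paper considers the problem

$$\min\ T(x)=\max_{1\le i\le m}F_i(x)\quad\text{s.t.}\quad G_j(x)\le0\ (j=1,\dots,p),\quad H_l(x)=0\ (l=1,\dots,q),\tag{1}$$

where $x\in\mathbb R^n$ and the functions are expectations or their sample averages.

Wang, He, and Wu [1] solve (1) by applying the algorithm of He, Liu, and Wang [2] to sample averages; see [3] for an earlier SAA method of this type. Their nonlinear Lagrange function is $\overline L=t\ln\Phi$, where

$$\Phi(x,u,v,y,z,t)=\sum_iu_ie^{(F_i(x)-z)/t}+\sum_jv_j\big(e^{G_j(x)/t}-1\big)+\frac1t\sum_l\Big(y_l+\frac{H_l(x)}{2t}\Big)H_l(x).\tag{2}$$

If $\inf_x\Phi\le0$, then $\overline L$ has no minimizer. Otherwise $\overline L$ and $\Phi$ have the same minimizers. We therefore state the algorithm with $\Phi$, and we omit its stopping test.

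**Algorithm 1.**

*Step 1.* Choose $t>0$, $u^0>0$ with $\sum_iu_i^0=1$, $v^0>0$, $y^0$, and $z^0$. Set $k=0$.

*Step 2.* Find a minimizer $x^k$ of $\Phi(\cdot,u^k,v^k,y^k,z^k,t)$.

*Step 3.* Set

$$\begin{aligned}z^{k+1}&=t\ln\sum_iu_i^ke^{F_i(x^k)/t},&u_i^{k+1}&=u_i^ke^{(F_i(x^k)-z^{k+1})/t},\\ v_j^{k+1}&=v_j^ke^{G_j(x^k)/t},&y_l^{k+1}&=y_l^k+H_l(x^k)/t.\end{aligned}\tag{3}$$

*Step 4.* Increase $k$ by one and go to Step 2.

The convergence theory of [1], which relies on Theorem 3.1 of [2], is local and requires $t$ to lie below a threshold. The closest classical method is the exponential method of multipliers. Its local factor is $O(t)$ at regular solutions [4, 6], and its multipliers converge for every $t$ on convex problems [5]; see [7] for recent extensions. That method has no variable $z$. It is thus natural to ask *what the estimate $z$ does to the iteration, and whether a small $t$ still helps.*

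The problem $\min\{-ax:x\le0\}$ with $a>0$ gives a first indication. A direct computation shows that each iteration multiplies $a\ln^2(v/a)+(z/t)^2$ by exactly $a/(1+a)$, whatever $t$ is. This paper shows that the barrier is general, that a small $t$ can even destroy global convergence, and that both defects can be removed without changing the subproblem. To our knowledge these questions have not been studied before.

Several tools come from earlier work. The entropy estimates follow the usual analysis of Bregman methods [5, 8]. Cycles on convex problems are known for the heavy-ball method [9, 10] and for relaxed ADMM [11], and we borrow from [10, 11] the idea of fitting a convex function to a prescribed orbit. Updating a level by a lower bound on the optimal value goes back to [12, 13].

Section 2 contains the assumptions and two lemmas. Section 3 analyzes Algorithm 1, and Section 4 presents the corrected algorithm. The cycling examples are given in Section 5, and Section 6 concludes the paper.

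## 2. Preliminaries

Write $w=(v,y)$, $c=(G,H)$, and $L(x,u,w)=u^T(F_1(x),\dots,F_m(x))^T+w^Tc(x)$. Let $(x^*,u^*,w^*)$ be a KKT solution of (1), with $u^*\ge0$ and $\sum_i u_i^*=1$. Set

$$z^*=T(x^*),\qquad B=\nabla_x^2L(x^*,u^*,w^*),\qquad a=\sum_jv_j^*+\|y^*\|^2,$$

and let $I_1=\{i:F_i(x^*)=z^*\}$ and $I_2=\{j:G_j(x^*)=0\}$. The local results use assumptions (a)–(c), and the global results use (d).

(a) The functions are $C^2$ near $x^*$, $u_i^*>0$ for $i\in I_1$, and $v_j^*>0$ for $j\in I_2$.

(b) The vectors $(\nabla F_i(x^*),-1)$ for $i\in I_1$, $(\nabla G_j(x^*),0)$ for $j\in I_2$, and all $(\nabla H_l(x^*),0)$ are linearly independent.

(c) $B$ is positive definite on the subspace orthogonal to the gradients appearing in (b).

(d) The $F_i$ are $C^1$ and strongly convex, the $G_j$ are $C^1$ and convex, and the $H_l$ are affine with linearly independent gradients. There is a point $\hat x$ with $G(\hat x)<0$ and $H(\hat x)=0$.

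Assumption (b) replaces assumption (g) of [1]. The latter asks for independence of the active gradients themselves, which the KKT equation rules out because $u^*\neq0$.

Under (d), the solution $x^*$ is unique, multipliers exist, and Step 2 has a unique solution. We say that an algorithm *converges* if $x^k\to x^*$ and $z^k\to z^*$.

With $s_k=e^{(z^{k+1}-z^k)/t}$, the stationarity condition in Step 2 reads

$$\nabla_xL\big(x^k,u^{k+1},w^{k+1}/s_k\big)=0.\tag{4}$$

The factor $s_k$ is the source of the effects studied below.

**Lemma 2.** *Let $C$ be a symmetric positive semidefinite matrix and $b$ a vector. The spectral radius $R$ of $\Gamma=\begin{pmatrix}-C&b\\-b^T&0\end{pmatrix}$ satisfies $R\ge\|b\|/\sqrt3$.*

*Proof.* By an orthogonal change of basis and continuity, we may assume that $C=\operatorname{diag}(\sigma_1,\dots,\sigma_\ell)$ with $0\le\sigma_1<\dots<\sigma_\ell$, and that all $b_i\ne0$. The eigenvalues of $-\Gamma$ are then the $\ell+1$ zeros of $r+\sum_ib_i^2/(r-\sigma_i)$. For each $i<\ell$ choose a zero $r_i\in(\sigma_i,\sigma_{i+1})$, and call the two remaining zeros $r',r''$.

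Put $S=\sum_{i<\ell}(r_i-\sigma_i)$. The intervals $[\sigma_i,r_i]$ are disjoint subsets of $[0,R]$. Hence $0\le S\le R$, and integrating $2r$ over them gives $\sum_{i<\ell}(r_i^2-\sigma_i^2)\ge S^2$. The trace of $\Gamma$ gives $\sigma_\ell=r'+r''+S$. The trace of $\Gamma^2$ then gives

$$2\|b\|^2=\sigma_\ell^2-\sum_{i<\ell}(r_i^2-\sigma_i^2)-r'^2-r''^2\le2r'r''+2(r'+r'')S\le6R^2.\qquad\square$$

**Lemma 3.** *If $\alpha,\beta\ge-1$, then $(e^{\beta-\alpha}-1)\beta\ge(\beta^2-\alpha^2)/2$.*

*Proof.* With $d=\beta-\alpha$, the difference of the two sides is $\beta(e^d-1-d)+d^2/2$. This is nonnegative if $\beta\ge0$. If $\beta<0$, then $d\le1-|\beta|$, so $e^d-1-d\le e^{1-|\beta|}d^2/2$. It remains to note that $|\beta|e^{1-|\beta|}\le1$. □

## 3. The Nonlinear Lagrange Algorithm and Its Convergence

We first study the local rate, with Step 2 returning the local minimizer near $x^*$. The *local factor* $\varrho(t)$ is the spectral radius of the Jacobian of the map $(u^k,w^k,z^k)\mapsto(u^{k+1},w^{k+1},z^{k+1})$ at $(u^*,w^*,z^*)$, taken on $\sum_iu_i=1$.

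**Theorem 4.** *If assumptions (a)–(c) hold, then the following statements are true.*

(i) *$\varrho(t)$ is defined for all small $t$, and $\displaystyle\lim_{t\downarrow0}\varrho(t)=\sqrt{a/(1+a)}$.*

(ii) *If $B$ is positive semidefinite, in particular if (1) is convex, then for every $t>0$*
$$\frac{\sqrt a}{\sqrt a+\sqrt3}\le\varrho(t)<1.$$

(iii) *For every $a>0$, the lower bound in (ii) is attained by a convex quadratic program.*

*Proof.* The proof has three parts.

(A) *Notation.* Let $J$ have the rows $\sqrt{u_i^*}\,\nabla F_i^T$ ($i\in I_1$), $\sqrt{v_j^*}\,\nabla G_j^T$ ($j\in I_2$), and $\nabla H_l^T$, evaluated at $x^*$. At the solution, $t^2\nabla_x^2\Phi=tB+J^TJ$. By (c), this matrix is positive definite for small $t$, and for all $t$ if $B\succeq0$. So the iteration map is $C^1$ near its fixed point, by the implicit function theorem.

In the same block ordering, put $\hat u=(\sqrt{u^*},0,0)$ and $b=(0,\sqrt{v^*},y^*)$. Then $\|\hat u\|=1$, $\hat u^Tb=0$, and $\|b\|^2=a$. The KKT equation says that $J^T(\hat u+b)=0$.

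Let $E=\hat u^\perp$ and $A=(I-\hat u\hat u^T)J$. By (b), $A$ maps onto $E$. If $Ad=0$, then $Jd=\gamma\hat u$ with $\gamma=(\hat u+b)^TJd=0$, so $\ker A=\ker J$. By (c), the formula

$$\eta^TC\eta=\min\{d^TBd:Ad=\eta\}$$

therefore defines a symmetric operator $C$ on $E$, with $C\succeq0$ if $B\succeq0$. The optimality condition of this minimization shows that $Bd=A^T\lambda$ with $\lambda\in E$ implies $\lambda=CAd$.

(B) *Linearization.* To first order, the inactive multipliers are multiplied by $e^{(F_i(x^*)-z^*)/t}$ or $e^{G_j(x^*)/t}$. The Jacobian is thus block triangular. These eigenvalues lie in $(0,1)$ and are exponentially small as $t\downarrow0$.

On the remaining block write $\delta x=td$, $\delta z=t\zeta$, and

$$\eta=\big(\delta u_i/\sqrt{u_i^*},\ \delta v_j/\sqrt{v_j^*},\ \delta y\big)\in E.$$

A superscript $+$ denotes the next iterate. Linearizing (3) and (4) gives

$$\zeta^+=\hat u^TJd=-b^TAd,\qquad\eta^+=\eta+Ad,\qquad tBd+A^T\big(\eta^+-b(\zeta^+-\zeta)\big)=0.\tag{5}$$

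By (A), the last equation implies $\eta^+=-tC(\eta^+-\eta)+b(\zeta^+-\zeta)$. So $\omega=(\eta,\zeta)$ satisfies

$$\omega^+=\Gamma_t(\omega^+-\omega),\qquad\Gamma_t=\begin{pmatrix}-tC&b\\-b^T&0\end{pmatrix}.\tag{6}$$

The eigenvalues of this block are therefore $\nu/(\nu-1)$, where $\nu$ runs over the eigenvalues of $\Gamma_t$. The next part shows that $\nu\ne1$ in the cases considered.

(C) *The spectrum.* As $t\downarrow0$, the eigenvalues of $\Gamma_t$ tend to those of $\Gamma_0$, whose only possible nonzero eigenvalues are $\pm\mathrm i\sqrt a$. This proves (i).

If $C\succeq0$, then $\Gamma_t+\Gamma_t^T\preceq0$. Hence $\operatorname{Re}\nu\le0$ and $|\nu/(\nu-1)|<1$. By Lemma 2, some $\nu$ has $|\nu|\ge\sqrt{a/3}$. Since $|\nu/(\nu-1)|\ge|\nu|/(1+|\nu|)$, statement (ii) follows.

For (iii), put $r=\sqrt{a/3}$, take $t=1$, and consider

$$\min\ -\frac r{\sqrt3}x_1-\frac{\sqrt8\,r}{\sqrt3}x_2+\frac{3r}2x_2^2\quad\text{s.t.}\quad x_1=x_2=0.$$

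Here $C=\operatorname{diag}(0,3r)$, $b_1^2=r^2/3$, and $b_2^2=8r^2/3$. The characteristic polynomial of $\Gamma_1$ is $(\nu+r)^3$, so $\varrho(1)=r/(1+r)$. □

**Remark 5.** Eliminating $\zeta$ from (6) gives

$$bb^T(\eta^{k+1}-2\eta^k+\eta^{k-1})+tC(\eta^{k+1}-\eta^k)+\eta^{k+1}=0.$$

This is an implicitly discretized oscillator. The optimal multipliers supply the mass, and $t$ controls only the damping.

When $0<\varrho(t)<1$, the local factor is the actual worst-case root rate near the solution. The upper bound is Ostrowski's theorem [14, Section 10.1]. For the lower bound, suppose first that an eigenvalue of modulus $\varrho(t)$ belongs to the block (6). Split the error into its components $\omega_1$, for the eigenvalues of that modulus, and $\omega_2$, for the others. In adapted norms the open cone $\|\omega_2\|<\|\omega_1\|$ is locally invariant, and errors in it decay at root rate $\varrho(t)$. The cone contains errors with zero inactive multipliers, hence also errors with positive ones. In the other case, $\varrho(t)$ is the limiting ratio of successive values of an inactive multiplier.

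Next we study global convergence. Put $\underline F=\min_i\min_xF_i(x)$.

**Theorem 6.** *If assumption (d) holds, then Algorithm 1 converges from every starting point in each of the following cases:*

(i) *$t\ge z^*-\underline F$;*

(ii) *$p=q=0$ and $t>0$ is arbitrary;*

(iii) *$m=p=1$, $q=0$, and $t>0$ is arbitrary.*

*Proof.* Replacing $F_i,G,H,z$ by $(F_i-z^*)/t$, $G/t$, $H/t$, $(z-z^*)/t$, we may assume that $t=1$ and $z^*=0$.

(i) Let $K(u',u)=\sum_iu_i'\ln(u_i'/u_i)$, and let $D$ be the Bregman distance of $h(w)=\sum_j(v_j\ln v_j-v_j)+\|y\|^2/2$. By (3), $c(x^k)=\nabla h(w^{k+1})-\nabla h(w^k)$.

By (4), $x^k$ minimizes $L(\cdot,u^{k+1},w^{k+1}/s_k)$, whose value at $x^*$ is at most $0$. Hence

$$s_k\big(z^{k+1}+K(u^{k+1},u^k)\big)+(w^{k+1})^Tc(x^k)\le0.\tag{7}$$

On the other hand, $\gamma_k:=L(x^k,u^*,w^*)\ge0$, and

$$\gamma_k=z^{k+1}+K(u^*,u^k)-K(u^*,u^{k+1})+(w^*)^Tc(x^k).\tag{8}$$

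Put $\mathcal E_k=K(u^*,u^k)+D(w^*,w^k)$. Subtract (8) from (7) and use the three-point identity

$$(w^{k+1}-w^*)^Tc(x^k)=D(w^*,w^{k+1})-D(w^*,w^k)+D(w^{k+1},w^k).$$

This gives

$$\mathcal E_{k+1}-\mathcal E_k+(s_k-1)z^{k+1}+s_kK(u^{k+1},u^k)+\gamma_k\le0.\tag{9}$$

For $k\ge1$ we have $z^k\ge\underline F\ge-1$. By Lemma 3, $(s_k-1)z^{k+1}\ge\big((z^{k+1})^2-(z^k)^2\big)/2$. So $\mathcal E_k+(z^k)^2/2$ is nonincreasing, $z^k$ is bounded, and both $\gamma_k$ and $K(u^{k+1},u^k)$ are summable.

Since $L(\cdot,u^*,w^*)$ is strongly convex with minimum $0$ at $x^*$, we obtain $x^k\to x^*$. Now take $i$ with $u_i^*>0$. Boundedness of $\mathcal E_k$ keeps $u_i^k$ away from zero, and Pinsker's inequality gives $u_i^{k+1}-u_i^k\to0$. Therefore

$$z^{k+1}=F_i(x^k)-\ln(u_i^{k+1}/u_i^k)\to0.$$

(ii) This is the classical case. The factor $s_k$ cancels from (7), so (9) holds with $s_k=1$, and the same argument applies.

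(iii) Write $F=F_1$ and $G=G_1$. For $z\ge\underline F$, let $\varphi(z)=\min\{G(x):F(x)\le z\}$. This function is convex, continuous, and nonincreasing. It is positive for $z<0$, and it is negative for $z>0$ by the Slater condition. Hence $Q(z)=-\int_0^z\varphi$ is convex, nonnegative, and coercive, and it takes each value at most twice.

For $k\ge1$, put $\rho_k=z^k-z^{k-1}$ and $\mu_k=v^ke^{-\rho_k}$. Then $z^k=F(x^{k-1})$, and by (4), $x^{k-1}$ minimizes $F+\mu_kG$. It follows that

$$G(x^{k-1})=\varphi(z^k),\qquad z^k+\mu_k\varphi(z^k)\le0.\tag{10}$$

For $k\ge2$, comparing the minimizers of $F/\mu_k+G$ and $F/\mu_{k-1}+G$ gives $\rho_k(\ln\mu_k-\ln\mu_{k-1})\ge0$. The update of $v$ reads

$$\rho_k-\rho_{k-1}+\ln\mu_k-\ln\mu_{k-1}=\varphi(z^k).$$

Multiplying by $\rho_k$ and using the convexity of $Q$, we obtain

$$\tfrac12\rho_k^2+Q(z^k)+\tfrac12(\rho_k-\rho_{k-1})^2\le\tfrac12\rho_{k-1}^2+Q(z^{k-1}).$$

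Thus $z^k$ is bounded and $\rho_k-\rho_{k-1}\to0$. For each fixed $\ell$ we have $z^{k+\ell}-z^k=\ell\rho_k+o(1)$, so boundedness forces $\rho_k\to0$. Then $Q(z^k)$ converges. Since the steps of $z^k$ tend to zero, $z^k$ has a limit $\bar z$.

Now $\ln\mu_k=\ln v^0+\sum_{\ell\le k}\varphi(z^\ell)-\rho_k$. So $\mu_k\to0$ if $\bar z>0$, and $\mu_k\to\infty$ if $\bar z<0$. Both cases contradict (10). Hence $F(x^k)\to0$ and $G(x^k)\to\varphi(0)\le0$. The sequence $x^k$ is bounded, and its only possible cluster point is $x^*$. □

## 4. A Corrected Algorithm and Its Convergence

Equation (4) suggests two changes. The multipliers should be divided by $s_k$, and $z$ should be the dual value that the subproblem has already produced. Neither change needs a new function evaluation.

**Algorithm 7.** Use Steps 1, 2, and 4 of Algorithm 1, with the following Step 3.

*Step 3.* Denote the values given by (3) by $\tilde u,\tilde w,\tilde z$, and set

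$$s_k=e^{(\tilde z-z^k)/t},\qquad u^{k+1}=\tilde u,\qquad w^{k+1}=\tilde w/s_k,\qquad z^{k+1}=L(x^k,u^{k+1},w^{k+1}).$$

**Theorem 8.** *The following statements hold for Algorithm 7.*

(i) *Under assumption (d), it converges for every $t>0$ and every starting point. For $k\ge1$, the values $z^k$ are nondecreasing lower bounds for $z^*$, and $\Phi(\cdot,u^k,v^k,y^k,z^k,t)\ge1$. In particular, $\overline L$ is defined everywhere.*

(ii) *Under assumptions (a)–(c), its local factor is $O(t)$ as $t\downarrow0$.*

*Proof.* (i) Normalize to $t=1$ and $z^*=0$ as before. By (4), $x^k$ minimizes $L(\cdot,u^{k+1},w^{k+1})$. Hence $z^k=\min_xL(x,u^k,w^k)\le0$ for $k\ge1$. From $e^\theta\ge1+\theta$ we obtain

$$\Phi\ge1+L(x,u^k,w^k)-z^k\ge1.$$

From $e^\theta-1\le\theta e^\theta$ we obtain $\Phi\le s_k+\tilde w^Tc(x^k)$ at $x=x^k$. Together these give $(w^{k+1})^Tc(x^k)\ge1/s_k-1$. Moreover, $\sum_iu_i^{k+1}F_i(x^k)\ge\tilde z=z^k+\ln s_k$. Adding the last two inequalities,

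$$z^{k+1}-z^k\ge\ln s_k+1/s_k-1\ge0.$$

So $z^k$ increases to some $\bar z\le0$, and $s_k\to1$.

The inequality $z^1\le L(\hat x,u^k,w^k)$ shows that $v^k$ is bounded. If $y^k\neq0$, evaluate $L$ instead at a point with $H(x)=-y^k/\|y^k\|$. Such points can be chosen in a fixed bounded set, so $y^k$ is bounded as well. The updates give

$$\begin{aligned}F_i(x^k)&=z^k+\ln s_k+\ln u_i^{k+1}-\ln u_i^k,\\ G_j(x^k)&=\ln s_k+\ln v_j^{k+1}-\ln v_j^k,\\ H(x^k)&=(s_k-1)y^{k+1}+y^{k+1}-y^k.\end{aligned}$$

Insert these into $0\le L(x^k,u^*,w^*)$ and average over $k$. The differences telescope, and $\ln u_i^k$ and $\ln v_j^k$ are bounded above. In the limit we obtain $0\le\bar z$, so $z^k\to0$.

Finally, the functions $L(\cdot,u^{k+1},w^{k+1})$ are strongly convex with a common modulus. Thus $\|x^k-x^*\|^2$ is at most a constant times $L(x^*,u^{k+1},w^{k+1})-z^{k+1}\le-z^{k+1}$, which tends to zero.

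(ii) We use the notation of Theorem 4. The eigenvalues from the inactive multipliers are unchanged. On the remaining block, the KKT conditions give $\zeta^+=0$. The variation of $\tilde z/t$ is $-b^TAd$, so (5) becomes

$$\eta^+=\eta+b\zeta+(I+bb^T)Ad,\qquad\eta^+=-tCAd.$$

Hence $\eta^+=tC(I+bb^T+tC)^{-1}(\eta+b\zeta)$, and this block has norm $O(t)$. □

Theorems 4, 6, and 8 apply to any sample average problem that satisfies their assumptions.

## 5. Cycling Examples

This section shows that Theorem 6 cannot be extended to all $t$. Both examples use a function $F$ on $\mathbb R^2$, constructed below from Table 1 with the stated value of $\kappa$.

**Example 1** ($m=1$, $p=2$, $\kappa=10^{-3}$). Minimize $F(x)$ subject to $x_1\le0$ and $x_2/\kappa\le0$.

**Example 2** ($m=2$, $p=1$, $\kappa=0$). Minimize $\max\{F(x),F(x)+x_2\}$ subject to $x_1\le0$.

*Table 1: The limiting orbit as $t\downarrow0$.*

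| $k$ | $\bar x_1^k$ | $\bar x_2^k$ | $\bar z^k$ | $\alpha_k$ | $\beta_k$ | $\bar W^k$ | $\bar Y^k$ |
|---|---|---|---|---|---|---|---|
| 1 | 61 | $61\kappa$ | 62 | 0.001 | 0.99 | 61 | $61\kappa$ |
| 2 | −22 | −38 | 101 | 6.8 | 0 | 39 | $61\kappa-38$ |
| 3 | −24 | −53 | 116 | 9 | 0 | 15 | $61\kappa-91$ |
| 4 | −23 | −45 | 108 | 7.5 | 0 | −8 | $61\kappa-136$ |
| 5 | −19 | −18 | 81 | 6 | 0 | −27 | $61\kappa-154$ |
| 6 | −12 | 21 | 42 | 5 | 0 | −39 | $61\kappa-133$ |
| 7 | −2 | 70 | 1 | 4 | 0 | −41 | $61\kappa-63$ |
| 8 | 41 | $63-61\kappa$ | 1 | 0.001 | 0.5 | 0 | 0 |

Let $\ell_k(x)=\bar z^k-\alpha_k(x_1-\bar x_1^k)-\beta_k(x_2-\bar x_2^k)$. We claim that

$$\ell_k(\bar x^l)<\bar z^l\quad(k\ne l),\qquad\ell_k(0)<\ell_1(0)\quad(k\ne1).\tag{11}$$

First order the points $(\bar x_1^k,\bar z^k)$, $2\le k\le7$, by their first coordinate. The successive secant slopes are $-8,-7,-20/3,-39/7,-41/10$. They strictly interlace the slopes $-9,-7.5,-6.8,-6,-5,-4$ of the corresponding $\ell_k$. This proves (11) for $2\le k,l\le7$. For these $k$ and any $x$ with $x_1\ge0$, we also have $\ell_k(x)<\ell_k(\bar x^7)\le1$.

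At the tabulated points and at the origin,

$$\ell_1(x)<62.2-0.99x_2,\qquad\ell_8(x)<32.6-0.5x_2.$$

Since $\bar z^l=63-\bar x_2^l$ and $\bar x_2^l\le21$ for $2\le l\le6$, these bounds settle those $l$. The cases $l=1,7,8$ and the origin follow by substitution, using $\ell_1(0)>62$.

Put $q_k(x)=\ell_k(x)+\frac\epsilon2\|x-\bar x^k\|^2$. Choose $\epsilon\in(0,0.01)$ so small that (11) remains true with $q_k$ in place of $\ell_k$. The function $\max_kq_k-\frac\epsilon2\|x\|^2$ is a maximum of affine functions. Convolve it with a smooth even probability density of sufficiently small support, and add $\frac\epsilon2\|x\|^2$ back. The result is $F$. It is $C^\infty$ and strongly convex, it equals $q_k$ near $\bar x^k$, and it equals $q_1$ near $0$.

In particular, $-\nabla F(0)=(0.001+61\epsilon,\ 0.99+61\kappa\epsilon)$. So in both examples $x^*=0$, all multipliers are positive, and assumptions (a)–(d) hold.

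**Theorem 9.** *In Example 1 or Example 2, fix any $u^0,v^0$ allowed by Step 1, and let $z^0=1$. There exists $t_0>0$ for which the following statements are true.*

(i) *For every $t\in(0,t_0)$, the iterates of Algorithm 1 converge to an attracting orbit of period eight, and $\|x^k-x^*\|>20$ for all $k$.*

(ii) *Let $F=\mathbb E[f(\cdot,\xi)]$, where $f$ is convex and $C^2$ in $x$. Suppose that, on each compact set, $f$ and its first two derivatives are dominated by an integrable function of $\xi$. Replace $F$ by its i.i.d. sample average $\widehat F_N$. Then, with probability one, statement (i) holds for all sufficiently large $N$.*

*Proof.* The proof has three parts.

(A) *The iteration at $t=0$.* Use the state $(U,W,Y,z)\in\mathbb R^4$, where $U=t\ln u_1$ and $W=t\ln v_1$. Let $Y=\kappa t\ln v_2$ in Example 1 and $Y=t\ln(u_2/u_1)$ in Example 2. Formulas (2) and (3) make sense without the normalization $\sum_iu_i=1$, so the four variables may be treated as free. By (3),

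$$U^+=U+F(x)-z^+,\qquad W^+=W+x_1,\qquad Y^+=Y+x_2.$$

The unknowns $(x,z^+)$ are determined by (4) and $\sum_iu_i^+=1$. These conditions consist of

$$W^+-z^++z=t\ln(-\partial_1F(x))\tag{12}$$

together with

$$\begin{aligned}&\text{Example 1:}&&U^+=0,&-\kappa\,\partial_2F(x)&=e^{(Y^+/\kappa-z^++z)/t},\\&\text{Example 2:}&&U^+=t\ln(1+\partial_2F(x)),&-\partial_2F(x)&=e^{(Y^++U^+)/t}.\end{aligned}\tag{13}$$

By *step $k$* we mean the passage from a state near $(0,\bar W^{k-1},\bar Y^{k-1},\bar z^{k-1})$ to one near $(0,\bar W^k,\bar Y^k,\bar z^k)$, with $x$ near $\bar x^k$. Indices are taken modulo eight.

In steps $2,\dots,7$ we have $\bar Y^k<\kappa\bar W^k$, so the numerator of the exponent in (13) is negative. Extended by zero for $t\le0$, the exponential is then smooth. In steps $1$ and $8$ we have $\beta_k>0$, and we apply $t\ln$ to both sides of the exponential equation. In every step the logarithms have positive arguments.

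The resulting equations are smooth at $t=0$. There they become, in both examples,

$$U^+=0,\qquad W^+=z^+-z,\qquad\begin{cases}\partial_2F(x)=0,&k=2,\dots,7,\\Y^+=\kappa W^+,&k=1,8.\end{cases}\tag{14}$$

Table 1 is a periodic solution of (14). Indeed, $\bar W^k=\bar z^k-\bar z^{k-1}$, $\bar x_1^k=\bar W^k-\bar W^{k-1}$, and $\bar x_2^k=\bar Y^k-\bar Y^{k-1}$.

(B) *Stability.* Put $M_k=\alpha_k+\kappa\beta_k$ and $\theta=\delta U+\alpha_k\delta W+\beta_k\delta Y$. Near $\bar x^k$ we have $\nabla^2F=\epsilon I$. So the linearization of (14) has the unique solution

$$\delta U^+=0,\qquad\delta W^+=\frac{\theta-\delta z}{1+M_k},\qquad\delta z^+=\frac{\theta+M_k\delta z}{1+M_k},$$

with $\delta Y^+=\delta Y$ in steps $2,\dots,7$ and $\delta Y^+=\kappa\,\delta W^+$ in steps $1$ and $8$. In particular, the implicit function theorem applies to every step.

Consider the product of the linearized steps $2,\dots,8,1$, applied in that order. Its range lies in the plane $\delta U=0$, $\delta Y=\kappa\,\delta W$. Start in this plane with $\max\{|\delta W|,|\delta z|\}\le1$.

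- Each of steps $2,\dots,7$ at most doubles this maximum and leaves $\delta Y$ unchanged. After them the maximum is at most $64$, and $|\delta Y|\le0.001$.
- In step $8$ we have $|\theta|<0.07$ and $M_8\le0.0015$. Afterwards $|\delta W|<65$ and $|\delta z|<0.2$.
- In step $1$ we have $|\theta|\le65M_1<0.13$. Afterwards the maximum is less than $0.33$.

Thus the product has spectral radius less than $1/3$. Its cyclic permutations have the same eigenvalues. Hence, in a suitable norm, the return map through steps $1,\dots,8$ is a contraction of a small closed ball $\mathcal B$, centered at its fixed point $(0,0,0,1)$, into the interior of $\mathcal B$.

(C) *Persistence.* By the implicit function theorem with parameters, the step maps and their first derivatives depend continuously on $t$, and on $F$ in the $C^2$ norm near the eight points. So the return map remains a contraction of $\mathcal B$ into itself for all small $t$ and all sufficiently small $C^2$ perturbations of $F$.

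Suppose that $t>0$ and that the perturbed function is convex. Then the solution $x$ of (12)–(13) is a stationary point of the convex function $\Phi$, and the Hessian there is positive definite. It is therefore the unique minimizer, and the return map is exactly eight iterations of Algorithm 1.

For fixed $u^0,v^0$ and $z^0=1$, the initial state tends to $(0,0,0,1)$ as $t\downarrow0$, so it lies in $\mathcal B$ for small $t$. The eight points $\bar x^k$ are distinct and have norm greater than $24$. Taking $\mathcal B$ and $t_0$ small proves (i).

The uniform law of large numbers [15, Chapter 7], applied to $f$ and its first two derivatives, gives $\widehat F_N\to F$ in $C^2$ on compact sets with probability one. This proves (ii). □

**Corollary 10.** *Fix $m\ge1$ and $p\ge0$, and let $q=0$. Algorithm 1 converges for every problem satisfying (d), every $t>0$, and every starting point if and only if $p=0$ or $m=p=1$.*

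*Proof.* Sufficiency is Theorem 6. Repeating an objective function, with its multiplier split among the copies, does not change $x^k$ or $z^k$. Neither does adding a constraint $G_j\equiv-1$. So Example 1 covers $m=1$, $p\ge2$, and Example 2 covers $m\ge2$, $p\ge1$. □

**Remark 11.** Theorem 9 covers the starting values used in the experiments of [1]. It also covers starting from the exact optimal multipliers. It does not conflict with local convergence, since $z^0=1$ while $z^*>62$. By Theorem 6(i), Algorithm 1 converges on both examples when $t$ is large, so the failure is caused by decreasing $t$.

**Remark 12.** Keeping the logarithm does not rescue the algorithm. In both examples the minimum of $\Phi$ equals $s_k+\sum_jv_j^{k+1}-\sum_jv_j^k$. For $k=1$, the positive terms are at most $e^{(39+o(1))/t}$, whereas $v_1^1=e^{(61+o(1))/t}$. So for small $t$ the function $\overline L$ has no minimizer at the second iteration.

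## 6. Conclusions

The objective estimate turns Algorithm 1 into a second-order iteration whose mass is given by the optimal multipliers. At regular solutions with nonzero constraint multipliers, this puts a positive floor under the local factor. On strongly convex problems it can produce attracting cycles for all small penalty parameters, even with arbitrarily large samples. Algorithm 7 removes both defects at the same cost per iteration.

Two questions are not settled here. The classification in Corollary 10 does not cover equality constraints. It is also open whether, under (d), every run of Algorithm 1 along which the logarithm remains defined must converge.

## References

[1] C. Wang, S. He, and H. Wu, "An implementable SAA nonlinear Lagrange algorithm for constrained minimax stochastic optimization problems," *Mathematical Problems in Engineering*, vol. 2018, Article ID 5498760, 2018.

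[2] S. He, X. Liu, and C. Wang, "A nonlinear Lagrange algorithm for minimax problems with general constraints," *Numerical Functional Analysis and Optimization*, vol. 37, no. 6, pp. 680–698, 2016. Cited as quoted in [1].

[3] S. He, Y. Nie, and X. Wang, "A nonlinear Lagrange algorithm for stochastic minimax problems based on sample average approximation method," *Journal of Applied Mathematics*, vol. 2014, Article ID 497262, 2014.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[5] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, pp. 1–19, 1993.

[6] R. A. Polyak, "Smooth optimization methods for minimax problems," *SIAM Journal on Control and Optimization*, vol. 26, no. 6, pp. 1274–1286, 1988.

[7] E. Laude, "All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization," arXiv:2602.15710, 2026.

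[8] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, no. 3, pp. 538–543, 1993.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[11] M. Tao, "Short periodic counterexamples for multiplier-relaxed ADMM," arXiv:2612.20876, 2026.

[12] D. D. Morrison, "Optimization by least squares," *SIAM Journal on Numerical Analysis*, vol. 5, pp. 83–88, 1968.

[13] J. Kowalik, M. R. Osborne, and D. M. Ryan, "A new method for constrained optimization problems," *Operations Research*, vol. 17, pp. 973–983, 1969.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

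[15] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.
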